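# Exact Analog In-memory Training at Every Noise Level: Convergence Rates and Limits of Tiki-Taka

Claude

*Autonomous unpublished manuscript*

## Abstract

Analog in-memory accelerators can lower the energy cost of training, but their asymmetric updates bias stochastic gradient descent (SGD). `Tiki-Taka` is a standard remedy. Its existing non-convex guarantee requires linear devices, weights that stay away from saturation, and i.i.d. noise much larger than every gradient. This paper removes these requirements without changing the algorithm. We first construct an energy function that is dissipated by the asymmetry of both arrays. We then show that any positive noise floor gives convergence at the SGD rate $O(K^{-1/2})$, measured by a squared Karush–Kuhn–Tucker (KKT) residual over the range of the device. Without a floor, bounded variance alone gives the rate $O(K^{-1/3})$. Finally, we prove a matching $\Omega(K^{-1/3})$ lower bound for every choice of constant learning rates.

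## 1 Introduction

Analog in-memory computing (AIMC) stores weights as conductances and performs matrix-vector products where the weights reside. Training changes these conductances by electrical pulses. A resistive element responds differently to positive and negative pulses, and its response fades near the end of its range. As a result, even zero-mean gradient noise makes the weights drift.

`Tiki-Taka` [2] counters the drift by accumulating gradients on a second analog array. Wu, Gokmen, Rasch and Chen [1] modeled this procedure in discrete time and gave its first exact convergence theorem. We strengthen that theorem and determine the worst-case rate of the algorithm.

### 1.1 Main results

Consider minimizing an $L$-smooth function $f:\mathbb R^D\to\mathbb R$ with initial gap $\Delta$. The stochastic gradients $\hat g_k=\nabla f(W_k)+\varepsilon_k$ have variance at most $\sigma^2$. On the asymmetric linear device (ALD) with range $[-\tau,\tau]$, `Tiki-Taka` reads

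$$
P_{k+1}=P_k+\beta\hat g_k-\frac{\beta}{\tau}|\hat g_k|\odot P_k,\qquad
W_{k+1}=W_k-\alpha P_{k+1}-\frac{\alpha}{\tau}|P_{k+1}|\odot W_k. \tag{1}
$$

Theorem 4 of [1] bounds the average squared gradient norm over $K$ iterations by

$$
O\left(\sqrt{\frac{\Delta L\sigma^2}{K}}\;\frac1{1-33P_{\max}^2/\tau^2}\right),\qquad P_{\max}^2=\frac{41L^2\tau^4D}{c^2\sigma^2}.
$$

It makes three additional assumptions.

- **Bounded saturation:** $\|W_k\|_\infty\le W_{\max}<\tau$ for all $k$.
- **I.i.d. noise with a floor:** the noise is i.i.d. over iterations and coordinates, and $\mathbb E|g+\varepsilon_{k,i}|\ge c\sigma$ for all real $g$.
- **Large noise:** $33P_{\max}^2<\tau^2$, which forces $c\sigma>36L\tau\sqrt D$.

If the range contains a critical point, the last condition makes the noise in each coordinate more than 18 times the norm of any gradient in the range. This leads to the first question:

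> **Q1)** *Does Tiki-Taka keep the SGD rate when the noise is small and the weights may saturate?*

In (1), noise also supplies the damping of $P_k$. If the noise can vanish, so can the damping. The second question is therefore:

> **Q2)** *Does Tiki-Taka converge with no lower bound on the noise, and at what rate?*

| Result | Device | Noise, beyond bounded variance | Bounded saturation | Rate |
|---|---|---|---|---|
| [1, Theorem 4] | ALD | i.i.d., large floor | assumed | $O(K^{-1/2})$ |
| Theorem 1 | monotone | any positive floor | not assumed | $O(K^{-1/2})$ |
| Theorem 2 | monotone | no condition | not assumed | $O(K^{-1/3})$ |
| Theorem 3 | ALD | no condition | not assumed | $\Omega(K^{-1/3})$ |
| Theorem 4 | ALD | no condition | assumed | $O(K^{-8/21})$ |

*Table 1: Non-convex rates of `Tiki-Taka`. Rows without bounded saturation use the squared KKT residual (5). The others use the squared gradient norm.*

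**Our contributions.**

- **C1)** We find an energy function for `Tiki-Taka` that covers nonlinear responses, variation between elements, and saturation.
- **C2)** We obtain the SGD rate under any positive noise floor, allowing correlated and state-dependent noise.
- **C3)** We prove exact convergence under bounded variance alone, including the noiseless case.
- **C4)** We show that the worst-case rate in this last setting is $\Theta(K^{-1/3})$.

### 1.2 Prior art

`Tiki-Taka` is due to Gokmen and Haensch [2]. Onen et al. [3] interpreted it as a damped oscillator in which asymmetry acts as friction. Their analogy concerns a continuous-time scalar model and sets aside the asymmetry of the main array. Our energy function develops their idea. The closest quantitative result is that of [1].

Later theory has concentrated on `Residual Learning`, which evaluates gradients at a mixture of the two arrays. It converges for general responses on strongly convex objectives [4], and has rate $\tilde O(1/K)$ under a global curvature condition [5]. `RIDER` also tracks an unknown symmetric point, under strong convexity [6]. These analyses allow non-monotone responses, but exclude saturation by bounding the responses away from zero. They do not cover (1) on general non-convex objectives.

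We also use ideas from digital optimization. For ALD, our residual is the scaled gradient measure of Coleman and Li [7]. Pairing gradient and momentum in a Lyapunov argument is standard for heavy-ball methods [8]. Implicit box constraints have previously been identified for Lion [9] and AdamW [10].

## 2 The Physics of Tiki-Taka

From now on $\tau=1$. To reach this normalization, divide $W$, $P$ and the noise by $\tau$, and replace $f$ by $f(\tau\,\cdot)/\tau^2$. This leaves $\alpha$, $\beta$ and $L$ unchanged.

Write $g_k=\nabla f(W_k)$, and let $\mathbb E_k$ condition on the history before $\varepsilon_k$ is drawn. For a random sequence $X_k$, put $\operatorname{avg}(X_k)=\frac1K\sum_{k=0}^{K-1}\mathbb E X_k$.

### 2.1 Training dynamic on monotone devices

**Assumption 1 (Objective).** The function $f$ is $L$-smooth on $\mathbb R^D$, and $f(W_0)-\inf f\le\Delta$.

**Assumption 2 (Noise).** $\mathbb E_k\varepsilon_k=0$ and $\mathbb E_k\|\varepsilon_k\|^2\le\sigma^2$.

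Let $G>0$ bound $\|\nabla f\|_\infty$ on $[-1,1]^D$. Such a bound exists by continuity. Put $M=G+\sigma$.

An element in state $w$ multiplies a positive increment by $q_+(w)$ and a negative increment by $q_-(w)$. Every element may have its own pair of responses, and we suppress its index.

**Assumption 3 (Monotone devices).** There is $\Lambda\ge1$ such that:

- All responses $q_\pm:[-1,1]\to[0,\infty)$ are $\Lambda$-Lipschitz.
- The response $q_+$ is nonincreasing and vanishes exactly at $1$. The response $q_-$ is nondecreasing and vanishes exactly at $-1$.
- On the auxiliary array $P$, $q_\pm(0)=1$ and $|q_\pm(p)-1|\ge|p|/\Lambda$.

ALD has $q_\pm(w)=1\mp w$ and $\Lambda=1$. Other examples are $(1\mp w)^\gamma$ for $\gamma\ge1$, and $(1-e^{-\gamma(1\mp w)})/(1-e^{-\gamma})$ for $\gamma>0$.

Using the responses of the main array $W$, define

$$
v(w,p)=\begin{cases}p\,q_-(w),&p\ge0,\\ p\,q_+(w),&p<0,\end{cases}
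\qquad R(w,p)=p\,v(w,p)\ge0.
$$

Starting from $P_0=0$ and $W_0\in[-1,1]^D$, `Tiki-Taka` performs the coordinate-wise updates

$$
\tilde P_{k+1}=P_k+\beta\hat g_k\odot q_{\operatorname{sign}\hat g_k}(P_k),\qquad P_{k+1}=\operatorname{clip}_{[-1,1]}(\tilde P_{k+1}), \tag{2}
$$

$$
W_{k+1}=W_k-\alpha v_k,\qquad v_k=v(W_k,P_{k+1}). \tag{3}
$$

The clip records that a conductance cannot leave its range, and it lets us treat unbounded noise. For ALD it is inactive when $\beta\|\hat g_k\|_\infty\le1$, which is the condition used in [1, Theorem 1] to bound the arrays. In that case (2)–(3) is exactly (1).

By Assumption 3, the auxiliary update has the form

$$
\tilde P_{k+1,i}=(1-\beta\lambda_{k,i}|\hat g_{k,i}|)P_{k,i}+\beta\hat g_{k,i},\qquad \lambda_{k,i}\in[1/\Lambda,\Lambda].
$$

We call $\mu_{k,i}=\mathbb E_k[\lambda_{k,i}|\hat g_{k,i}|]\le\Lambda M$ the *friction*. All upper bounds use learning rates satisfying

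$$
0<\alpha\le\frac1{2\Lambda},\qquad 0<\beta\le\frac1{8\Lambda M}. \tag{4}
$$

### 2.2 Saturation and stationarity

The range of the device need not contain a critical point. We therefore measure progress by

$$
S(W)=\sum_{i=1}^D R\big([W]_i,\partial_if(W)\big). \tag{5}
$$

Each squared partial derivative is weighted by the response in its descent direction. Thus $S(W)=0$ exactly when $W$ is a KKT point of $f$ on $[-1,1]^D$. For ALD,

$$
S(W)\ge(1-W_{\max})\|\nabla f(W)\|^2\quad\text{if }\|W\|_\infty\le W_{\max}. \tag{6}
$$

The same inequality holds on the entire box if $[W]_i\,\partial_if(W)\ge0$ whenever $|[W]_i|>W_{\max}$. This is a condition on the objective alone.

### 2.3 Energy dissipation

Put $R_{k,i}=R(W_{k,i},P_{k,i})$ and $R_k=\sum_iR_{k,i}$. Our energy function is

$$
V_k=f(W_k)+\frac{\alpha}{2\beta}R_k.
$$

> **Why the kinetic term is weighted.** Since $\partial_pR=2v$, the first-order change in the kinetic term cancels the change in $f$. Moreover, a weight always moves in the direction in which its active response decreases. The asymmetry of the main array can therefore only remove energy. In [1], this asymmetry is bounded as an error term.

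**Lemma 1 (Energy dissipation).** *Under Assumptions 1–3 and (4), the iterates stay in $[-1,1]^D$, $\|v_k\|^2\le4\Lambda R_{k+1}$, and*

$$
\operatorname{avg}\Big(\sum_i\mu_{k,i}R_{k,i}\Big)+\frac{\mathbb ER_K}{\beta K}
\le\frac{2\Delta}{\alpha K}+\alpha L\operatorname{avg}(\|v_k\|^2)+40\Lambda^3\beta\sigma^2. \tag{7}
$$

Appendix A contains the proof.

## 3 Recovering the SGD Rate under Any Noise Floor

**Assumption 4 (Noise floor).** There is $m>0$ such that $\mathbb E_k|\hat g_{k,i}|\ge m$ for all $k,i$.

This holds whenever $\mathbb E_k|\varepsilon_{k,i}|\ge2m$, because

$$
\mathbb E_k|\varepsilon_{k,i}|\le\mathbb E_k|\hat g_{k,i}|+|g_{k,i}|\le2\,\mathbb E_k|\hat g_{k,i}|. \tag{8}
$$

In particular, it holds for every noise sequence that is i.i.d. over iterations and has no identically zero coordinate.

For $\nu>0$, let $S_\nu$ be (5) with each partial derivative clipped to $[-\nu,\nu]$. Then $S_\nu=S$ on the box whenever $\nu\ge G$. Below, $C_\Lambda$ denotes a constant depending only on $\Lambda$.

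**Theorem 1 (Convergence under a noise floor).** *Suppose Assumptions 1–4 hold with $\Delta,L,\sigma>0$. Set*

$$
\alpha=\frac{m}{\Lambda\sigma}\sqrt{\frac{\Delta}{LK}},\qquad \beta=\frac{\Lambda^2L}{m^2}\,\alpha,
$$

*and take $K$ large enough for (4). For every $\nu\ge m$ that bounds all $\mathbb E_k|\varepsilon_{k,i}|$,*

$$
\operatorname{avg}\big(S_\nu(W_k)\big)\le C_\Lambda\Big(\frac{\nu}{m}\Big)^2B_K,\qquad B_K:=\sqrt{\frac{\Delta L\sigma^2}{K}}.
$$

*In particular, $\operatorname{avg}(S(W_k))\le C_\Lambda(M/m)^2B_K$.*

Appendix B contains the proof. For the noise model of [1], the ratio $\nu/m$ can be made an absolute constant.

**Corollary 1.** *Consider ALD under Assumptions 1–2. Let the noise be i.i.d. over iterations, with $\mathbb E|\varepsilon_{k,i}|=\nu>0$ for all $i$. With the learning rates of Theorem 1 for $m=\nu/2$,*

$$
\operatorname{avg}(S_\nu(W_k))\le CB_K
$$

*for an absolute constant $C$. If bounded saturation also holds, then*

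$$
\operatorname{avg}(\|g_k\|)\le\frac{C}{1-W_{\max}}\Big(\sqrt{B_K}+\frac{G}{\nu^2}B_K\Big),
$$

*and $\operatorname{avg}(\|g_k\|^2)\le CB_K/(1-W_{\max})$ when $\nu\ge G$.*

*Proof.* The first claim follows from (8) and Theorem 1, and the last from (6). For the middle claim, separate the coordinates with $|g_{k,i}|\le\nu$ from the rest. Bounding the rest in $\ell_1$ norm gives

$$
(1-W_{\max})\|g_k\|\le\|v(W_k,g_k)\|\le\sqrt{2S_\nu(W_k)}+GS_\nu(W_k)/\nu^2.
$$

Now average and apply Jensen's inequality. ∎

**Convergence rate.** The large-noise regime of [1], with a critical point in the range, lies within the case $\nu\ge G$. There we obtain the same order, with no factor $1/(1-33P_{\max}^2)$. At every smaller noise level, the leading term for the gradient norm is still the SGD term $\sqrt{B_K}$.

Converting $S$ to $\|\nabla f\|^2$ costs a factor $1/(1-W_{\max})$, which [1] does not display. Some dependence on $W_{\max}$ is necessary. Any finite run from an interior point has some $W_{\max}<1$, even if $\nabla f$ is a nonzero constant on the box.

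## 4 Performance Limits of Tiki-Taka without a Noise Floor

When the friction can vanish, $P_k$ need not track the gradient. Exact convergence nevertheless survives.

**Theorem 2 (Convergence under bounded variance).** *Under Assumptions 1–3 and (4),*

$$
\operatorname{avg}(S(W_k))\le C_\Lambda\left(\frac{M\Delta}{\alpha K}+M\beta\sigma^2+\frac{(L+G)D\alpha}{\beta}+\frac{GD}{\beta K}\right).
$$

*Hence $\alpha=K^{-2/3}$ and $\beta=K^{-1/3}$ give $O(K^{-1/3})$. If $\sigma=0$, then $\alpha=K^{-1/2}$ and $\beta=1/(8\Lambda M)$ give $O(K^{-1/2})$.*

Appendix C contains the proof. The next theorem shows that no constant learning rates improve the exponent $1/3$.

**Theorem 3 (Lower bound).** *There are absolute constants $c_0,K_0>0$ with the following property. For every $K\ge K_0$ and $\alpha,\beta\in(0,1]$, there is an ALD instance satisfying Assumptions 1–2, with $D=2$, $L\le3$ and $G,\sigma,\Delta\le1$, on which*

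$$
\operatorname{avg}(S(W_k))\ge c_0K^{-1/3}.
$$

*The clip is never active on this instance, so the bound holds for recursion (1).*

Appendix D contains the proof.

> **Three obstructions.** A small $\alpha$ makes the weights move too slowly. A large $\beta$ creates fluctuations in $P_k$, which the main array turns into drift. In the remaining regime, rare noise keeps one weight moving. This makes the gradient of a saturated weight change sign faster than its auxiliary element can respond.

The slow rate can be avoided by adding noise. Independent random signs of size $m$, added to the gradient coordinates, enforce Assumption 4 with variance at most $\sigma^2+Dm^2$. Theorem 1 then gives $O(K^{-1/2})$.

Saturation is also essential to the exponent $1/3$. Under Assumptions 1–4 of [1] alone, with its noise floor and large-noise condition both dropped, we obtain a faster rate.

**Theorem 4 (Convergence under bounded saturation).** *Consider ALD under our Assumptions 1–2, and suppose $\|W_k\|_\infty\le W_{\max}<1$ almost surely. With $\alpha=K^{-13/21}$ and $\beta=K^{-8/21}$,*

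$$
\operatorname{avg}(\|g_k\|^2)=O(K^{-8/21}),
$$

*where the constant depends on $L,G,\sigma,\Delta,D$ and $W_{\max}$.*

Appendix E contains the proof.

## 5 Conclusions and Limitations

`Tiki-Taka` converges exactly on monotone saturating devices for every smooth lower-bounded objective and all unbiased noise of bounded variance. Its worst-case rate is $\Theta(K^{-1/3})$, and any positive noise floor restores $O(K^{-1/2})$.

As in [1], the model ignores pulse granularity and assumes a zero-shifted auxiliary array. The lower bound concerns constant learning rates, and one of its instances uses state-dependent noise and a saturated initial weight. We do not prove that the exponent $8/21$ or the factor $(\nu/m)^2$ is optimal. The paper reports no simulations.

---

# Supplementary Material

When $k$ and $i$ are fixed, we write $w,p,g,\varepsilon,\hat g,\lambda,\mu$ for the corresponding coordinates at iteration $k$. We write $w',p',\tilde p$ for the coordinates of $W_{k+1},P_{k+1},\tilde P_{k+1}$. Three elementary facts are used throughout.

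**(F1)** All responses are at most $2\Lambda$. Hence $v(w,\cdot)$ is $2\Lambda$-Lipschitz, and $\tilde p$ is a $2\Lambda\beta$-Lipschitz function of $\varepsilon$.

**(F2)** For real $x,y$, we have $x\,v(w,y)\le\sqrt{R(w,x)R(w,y)}$. Equality holds when the signs agree. Otherwise the left side is nonpositive.

**(F3)** Put $t=\Lambda\beta|\hat g|$. If $t\le1$, then $p'=\tilde p$, because $q_\pm(p)\le\Lambda(1\mp p)$. If $t>1$, then (4) gives $|g|\le|\hat g|/2$. Thus $|\hat g|\le2|\varepsilon|$ and $t\le t^2\le4\Lambda^2\beta^2\varepsilon^2$.

## A Proof of Lemma 1: Energy Dissipation

**Main array.** Let $q$ be the main-array response selected by the sign of $p'$, and put $v=v(w,p')=p'q(w)$. The weight moves toward the endpoint at which $q$ vanishes. Its step is at most $\alpha q(w)$, which is at most half its distance to that endpoint. Hence $w'\in[-1,1]$.

Monotonicity and Lipschitz continuity give $q(w)/2\le q(w')\le q(w)$. Therefore

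$$
\tfrac12R(w,p')\le R(w',p')\le R(w,p'). \tag{9}
$$

In particular, $v^2=q(w)R(w,p')\le4\Lambda R(w',p')$.

**Auxiliary array.** Put $u=\beta\lambda|\hat g|\le t$. We claim that

$$
R(w,p')\le(1-u)R(w,p)+2\beta\hat gv+32\Lambda^3\beta^2\varepsilon^2. \tag{10}
$$

If $t\le1$, then (F2) and (F3) give

$$
R(w,p')=(1-u)pv+\beta\hat gv\le\tfrac12(1-u)^2R(w,p)+\tfrac12R(w,p')+\beta\hat gv,
$$

which implies (10). If $t>1$, then (F1) and (F3) give

$$
R(w,p')-(1-u)R(w,p)-2\beta\hat gv\le2\Lambda+2\Lambda t+4t\le8\Lambda t\le32\Lambda^3\beta^2\varepsilon^2.
$$

**Combining the two arrays.** By (F1), $v$ is a $4\Lambda^2\beta$-Lipschitz function of $\varepsilon$. Subtracting its value at $\varepsilon=0$ shows that $\mathbb E_k[\varepsilon v]\le4\Lambda^2\beta\,\mathbb E_k\varepsilon^2$. Summing (9) and (10) over coordinates now yields

$$
\mathbb E_kR_{k+1}\le R_k-\beta\sum_i\mu_{k,i}R_{k,i}+2\beta\,\mathbb E_k\langle g_k,v_k\rangle+40\Lambda^3\beta^2\sigma^2.
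$$

Smoothness gives $f(W_{k+1})\le f(W_k)-\alpha\langle g_k,v_k\rangle+\frac{\alpha^2L}2\|v_k\|^2$. The inner products cancel in $V_{k+1}$, leaving

$$
\mathbb E_kV_{k+1}\le V_k-\frac\alpha2\sum_i\mu_{k,i}R_{k,i}+\frac{\alpha^2L}2\mathbb E_k\|v_k\|^2+20\Lambda^3\alpha\beta\sigma^2.
$$

Sum over $k$, use $R_0=0$, and divide by $\alpha K/2$ to obtain (7). ∎

## B Proof of Theorem 1: Convergence under a Noise Floor

Put $a=m/\Lambda$ and $\theta=\beta a\le1/8$. Then

$$
a\le\mu\le\Lambda(\nu+|g|),\qquad \alpha L=\theta a,\qquad
\frac{\Delta}{a\alpha K}=\frac{\beta\sigma^2}{a}=\frac{L\Delta}{\beta a^3K}=\frac{B_K}{a^2}.
$$

**Kinetic energy.** Let $\rho=\frac1K\sum_{k=0}^K\mathbb ER_k$. The left side of (7) is at least $a\rho$, and $\operatorname{avg}(\|v_k\|^2)\le4\Lambda\rho$. Since $a\le M$, condition (4) gives $4\Lambda\alpha L\le a/2$. Consequently,

$$
\rho\le84\Lambda^3B_K/a^2. \tag{11}
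$$

**Tracking an interval.** The equilibrium $g/\mu$ of an auxiliary element can change abruptly when the noise distribution changes. We therefore track an interval containing all possible equilibria. Let $I(g)$ have endpoints

$$
\ell(g)=\frac{g}{\Lambda(\nu+|g|)}\qquad\text{and}\qquad \frac ga.
$$

Both endpoints are $(1/a)$-Lipschitz in $g$, and $g/\mu\in I(g)$. Define

$$
e_{k,i}=\operatorname{dist}(P_{k,i},I(g_{k,i})),\qquad d_{k,i}=\operatorname{dist}(P_{k+1,i},I(g_{k,i})).
$$

Since $\mathbb E_k\tilde p=(1-\beta\mu)p+\beta\mu(g/\mu)$, convexity gives $\operatorname{dist}(\mathbb E_k\tilde p,I(g))\le(1-\theta)e_{k,i}$.

The squared distance to an interval has a 2-Lipschitz derivative. Its expectation at $\tilde p$ thus exceeds its value at $\mathbb E_k\tilde p$ by at most the conditional variance of $\tilde p$. By (F1), this variance is at most $4\Lambda^2\beta^2\mathbb E_k\varepsilon^2$. Clipping cannot increase the distance, because $I(g)$ meets $[-1,1]$. Hence

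$$
\mathbb E_k\|d_k\|^2\le(1-\theta)^2\|e_k\|^2+4\Lambda^2\beta^2\sigma^2.
$$

The motion of the endpoints gives

$$
\|e_{k+1}\|\le\|d_k\|+\|g_{k+1}-g_k\|/a\le\|d_k\|+\theta\|v_k\|.
$$

Using $(x+y)^2\le x^2/(1-\theta)+y^2/\theta$, we obtain

$$
\mathbb E_k\|e_{k+1}\|^2\le(1-\theta)\|e_k\|^2+8\Lambda^2\beta^2\sigma^2+\theta\,\mathbb E_k\|v_k\|^2.
$$

Assumption 1 implies $\|g_0\|^2\le2L\Delta$, so $\|e_0\|^2\le2L\Delta/a^2$. Summing and applying (11) gives

$$
\operatorname{avg}(\|e_k\|^2)\le\frac{2L\Delta}{\beta a^3K}+\frac{8\Lambda^2\beta\sigma^2}{a}+4\Lambda\rho\le\frac{346\Lambda^4B_K}{a^2}. \tag{12}
$$

**From tracking to stationarity.** Every point of $I(g)$ has the sign of $g$ and magnitude at least $|\ell(g)|$. Therefore

$$
\min\{|g|,\nu\}\le2\Lambda\nu|\ell(g)|\le2\Lambda\nu\big((p\operatorname{sign}g)_++e_{k,i}\big).
$$

Square this inequality and multiply by the main-array response selected by the sign of $g$. Whenever $(p\operatorname{sign}g)_+>0$, this is also the response in $R(w,p)$. Summing gives

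$$
S_\nu(W_k)\le8\Lambda^2\nu^2\big(R_k+2\Lambda\|e_k\|^2\big).
$$

The first claim follows from (11) and (12). For the second, take $\nu=M$. ∎

## C Proof of Theorem 2: Convergence under Bounded Variance

Let $z_k=v(W_k,g_k)$ and $\Phi_k=\langle z_k,P_k\rangle$. Then $\langle z_k,g_k\rangle=S(W_k)$ and $\|z_k\|_\infty\le2\Lambda G$. We split

$$
\Phi_{k+1}-\Phi_k=\langle z_k,P_{k+1}-P_k\rangle+\langle z_{k+1}-z_k,P_{k+1}\rangle. \tag{13}
$$

**First term.** If the clip is active, (F1) and (F3) give $|p'-\tilde p|\le2t\le8\Lambda^2\beta^2\varepsilon^2$. Hence

$$
\big|\mathbb E_k[p'-p]-\beta(g-\mu p)\big|\le8\Lambda^2\beta^2\,\mathbb E_k\varepsilon^2. \tag{14}
$$

By (F2), $\mu p\,v(w,g)\le\frac12R(w,g)+\frac12\mu^2R(w,p)$. Since $\mu\le\Lambda M$,

$$
\mathbb E_k\langle z_k,P_{k+1}-P_k\rangle\ge\frac\beta2S(W_k)-\frac{\beta\Lambda M}2\sum_i\mu_{k,i}R_{k,i}-16\Lambda^3G\beta^2\sigma^2.
$$

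**Second term.** The map $W\mapsto v(W,\nabla f(W))$ is $\Lambda(2L+G)$-Lipschitz on the box. Also $\|v_k\|\le2\Lambda\sqrt D$ and $\|P_{k+1}\|\le\sqrt D$. The second term of (13) therefore has magnitude at most $2\Lambda^2(2L+G)D\alpha$.

Sum (13), using $\Phi_0=0$ and $|\Phi_K|\le2\Lambda GD$. This gives

$$
\operatorname{avg}(S(W_k))\le\Lambda M\operatorname{avg}\Big(\sum_i\mu_{k,i}R_{k,i}\Big)+32\Lambda^3G\beta\sigma^2+\frac{4\Lambda^2(2L+G)D\alpha}{\beta}+\frac{4\Lambda GD}{\beta K}.
$$

Insert (7), and use $\|v_k\|^2\le4\Lambda^2D$ and $G\le M\le1/\beta$. ∎

## D Proof of Theorem 3: Lower Bound

Put $\eta=K^{-1/3}$, which is small because $K\ge K_0$. In this section, $\gtrsim$ and $\lesssim$ hide absolute constants. We distinguish three cases.

The first two use the scalar instance

$$
f(w)=\tfrac1{12}(w-\tfrac12)^2,\qquad W_0=0,\qquad\varepsilon_k=\xi_k/2,
$$

where the $\xi_k$ are independent uniform signs. An idle coordinate makes $D=2$. Here $|g_k|\le1/4$, $W_k=\frac12+6g_k$ and $S(W_k)\ge g_k^2/2$. The clip is inactive because $|\hat g_k|\le3/4$.

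### D.1 Slow motion: $\alpha\le\eta^2$ or $\alpha\beta\le\eta^4$

Recursion (1) gives $|P_{k+1}|\le|P_k|+\beta$ and $|W_{k+1}|\le|W_k|+\alpha|P_{k+1}|$. Hence $|W_k|\le\min\{\alpha k,\alpha\beta k^2\}$.

For $k\le\eta^{-2}/4$, it follows that $|W_k|\le1/4$ and $|g_k|\ge1/24$. Thus $\operatorname{avg}(S(W_k))\gtrsim\eta^{-2}/K=\eta$.

### D.2 Noise-induced drift: $\alpha>\eta^2$ and $\beta\ge\eta$

Since $|\hat g_k|=\frac12+\xi_kg_k$, we have

$$
P_{k+1}=(1-\beta/2)P_k+\beta g_k+\beta\xi_k(\tfrac12-g_kP_k).
$$

Unrolling gives $P_k=A_k+N_k$, where

$$
A_k=\beta\sum_{j<k}(1-\beta/2)^{k-1-j}g_j,\qquad
N_k=\beta\sum_{j<k}(1-\beta/2)^{k-1-j}\xi_j(\tfrac12-g_jP_j).
$$

Let $\gamma=\operatorname{avg}(|g_k|)$. Then $\operatorname{avg}(|A_{k+1}|)\le2\gamma$.

The summands of $N_k$ are martingale differences, and $\frac12-g_jP_j\in[\frac14,\frac34]$. So $\mathbb EN_k=0$, and for $k\ge1/\beta$,

$$
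\mathbb EN_k^2\ge\frac{\beta^2}{16}\sum_{j<k}(1-\beta)^j\ge\frac{\beta}{32}.
$$

The squared bounds on the summands total at most $2\beta$. Azuma's inequality gives $\Pr(|N_k|\ge r)\le2e^{-r^2/(4\beta)}$, so $\mathbb EN_k^4\lesssim\beta^2$. By Hölder's inequality, for $k\ge1/\beta$,

$$
\mathbb E|N_k|\ge(\mathbb EN_k^2)^{3/2}/(\mathbb EN_k^4)^{1/2}\gtrsim\sqrt\beta.
$$

As $1/\beta\le K/2$, there is an absolute $c_1>0$ with

$$
\operatorname{avg}(|P_{k+1}|)\ge c_1\sqrt\beta-2\gamma.
$$

The update of the main array can be written as

$$
\tfrac12|P_{k+1}|=\frac{W_k-W_{k+1}}{\alpha}-P_{k+1}-6g_k|P_{k+1}|.
$$

Averaging gives $\frac12\operatorname{avg}(|P_{k+1}|)\le1/(\alpha K)+8\gamma\le\eta+8\gamma$. Hence $c_1\sqrt\eta\le2\eta+18\gamma$. For small $\eta$, this yields $\operatorname{avg}(S(W_k))\ge\gamma^2/2\gtrsim\eta$.

### D.3 A lagging saturated weight: $\alpha>\eta^2$, $\alpha\beta>\eta^4$ and $\beta<\eta$

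**Objective.** In this subsection, set

$$
b=\sqrt\eta,\qquad s=\max\{\beta\eta,24\eta^3\},\qquad p=s/\alpha,\qquad N=\lfloor1/(4\pi b)\rfloor.
$$

For small $\eta$, we have $s\le\eta^2$, $p<1$ and $N\gtrsim1/b$. Define

$$
H(r)=\cos\tfrac14+\begin{cases}\cos r,&|r|\le2\pi N,\\1,&\text{otherwise},\end{cases}
\qquad f(x,y)=b^2\sin\Big(\frac{x+1}b\Big)H\Big(\frac yb\Big).
$$

Start at $W_0=(-1,0)$. We have $|H|\le2$ and $|H'|\le1$, and $H'$ is 1-Lipschitz. Therefore $L\le3$ and $G,\Delta\le1$.

On the line $x=-1$,

$$
\partial_xf=bH(y/b),\qquad\partial_yf=0,\qquad S=2b^2\min\{H(y/b),0\}^2.
$$

Write $P=(P^x,P^y)$. The iterate stays on this line as long as $P^x\ge0$. We first describe the motion on the line, and then verify that $P^x$ never becomes negative.

**Noise.** Only the $y$-coordinate receives noise, written $\zeta/\beta$. Each distribution below has mean zero, $\mathbb E\zeta^2\le\beta^2$ and $|\zeta|\le1$. Unassigned probability goes to $\zeta=0$. Thus Assumption 2 holds with $\sigma=1$, and the clip is inactive.

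Time is divided into cycles, each consisting of a wait and a flight.

- *First wait.* Here $y=P^y=0$. Draw $\zeta=\pm p$, each with probability $\min\{\frac12,\beta^2/(2p^2)\}$. A nonzero draw sets $P^y=\pm p$ and starts a flight. The expected wait is at most $1+p^2/\beta^2$.

- *Flight.* The noise is zero, so $P^y$ is constant. If $P^y=p$, each step multiplies $1+y$ by $1-s$, and the flight ends once $y<-1/2$. The case $P^y=-p$ is the mirror image. A flight lasts at most $2/s$ steps.

- *Later waits.* Suppose the last flight ended with $y<-1/2$; otherwise reverse all signs. While $P^y=u\in\{p,1\}$, put $h=(u+p)/(1+u)\le1$ and $r=\min\{\frac12,\beta^2/(2h)\}$. Draw $\zeta=-h$ with probability $r$, and $\zeta=1$ with probability $hr$. The first outcome sets $P^y=-p$ and starts a flight. The second sets $P^y=1$. Until the flight starts, $y$ remains below $-1/2$.

In a later wait, the state $u=p$ has $h\le2p$, so it lasts at most $2+4p/\beta^2$ steps in expectation. The state $u=1$ is reached with probability at most $2p$, and then lasts at most $2/\beta^2$ steps in expectation. The expected wait is therefore at most $2+8p/\beta^2$.

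**The first weight stays saturated.** The function $H(y/b)$ is negative on $2N$ intervals, which we call *pits*. They have length $b/2$, are centered at odd multiples of $\pi b$, and lie in $[-\frac12,\frac12]$. No wait takes place in a pit.

Flight steps have length at most $2s$, and at least $s/2$ when $|y|\le1/2$. Thus a traversed subinterval of $[-\frac12,\frac12]$ of length $l\ge b/4$ contains between $l/(4s)$ and $4l/s$ iterates of that flight.

Put $\vartheta=\beta b^2/s\le1$. Before each pit, the flight traverses the interval of length $\pi b/2$ that starts at the preceding even multiple of $\pi b$. There $\partial_xf\ge0.9b$, so the sum of $\beta\,\partial_xf$ over this interval is at least $0.9\pi\vartheta/8\ge\vartheta/3$.

A step with $\partial_xf\ge0$ multiplies $1-P^x$ by $1-\beta\,\partial_xf$. Starting from $P^x\ge0$, the iterate therefore reaches the pit with

$$
P^x\ge1-e^{-\vartheta/3}\ge\vartheta/4.
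$$

Inside the pit, $|\partial_xf|\le b(1-\cos\frac14)\le b/32$. Each of the at most $2b/s$ steps lowers $P^x$ by at most $2\beta|\partial_xf|$. The total decrease is at most $\vartheta/8$. By induction, $P^x\ge0$ and $x=-1$ at all times.

**Error per flight.** Every flight crosses at least $N$ pits. The central half of each pit contains at least $b/(16s)$ iterates. At these iterates,

$$
H(y/b)\le\cos\tfrac14-\cos\tfrac18<-\tfrac1{50}.
$$

Each flight thus contributes $\gtrsim Nb^3/s\gtrsim\eta/s$ to $\sum_kS(W_k)$.

**Number of flights.** Let $n=\lfloor Ks/24\rfloor\ge1$, so that $n\ge Ks/48$. Each of the first $n$ cycles has expected length at most $12/s$, for the following reasons.

- If $s=\beta\eta$, then $p^2/\beta^2\le p/\beta^2=\eta/(\alpha\beta)\le1/s$. This bounds both kinds of wait.
- If $s=24\eta^3$, then $n=1$ and only the first wait matters. For small $\eta$, we have $s^3\le\eta^8\le(\alpha\beta)^2$, so $p^2/\beta^2\le1/s$.

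The expected total length of these cycles is at most $12n/s\le K/2$. By Markov's inequality, they finish within $K$ iterations with probability at least $1/2$. Hence

$$
\operatorname{avg}(S(W_k))\gtrsim\frac nK\cdot\frac\eta s\gtrsim\eta.
$$

The three cases cover all $\alpha,\beta\in(0,1]$. ∎

## E Proof of Theorem 4: Convergence under Bounded Saturation

Here $\lesssim$ and $O(\cdot)$ hide the constants listed in the theorem. Put $\eta=K^{-1/21}$, so that $\alpha=\eta^{13}$ and $\beta=\eta^8$. We may take $K$ large enough for (4).

**Additional dissipation.** For ALD, the upper bound in (9) sharpens to the identity

$$
R(w',p')=(1-\alpha|p'|)R(w,p').
$$

Keeping this term in Appendix A adds $\frac\alpha\beta\operatorname{avg}\big(\sum_i|P_{k+1,i}|R(W_{k,i},P_{k+1,i})\big)$ to the left side of (7). The right side of (7) is $O(\eta^8)$. Since $R(w,p)\ge(1-W_{\max})p^2$ and $|g|\le\mu\le M$,

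$$
\operatorname{avg}\Big(\sum_i(|g_{k,i}|+\mu_{k,i}^2)P_{k,i}^2\Big)\lesssim\eta^8,\qquad
\operatorname{avg}(\|P_{k+1}\|^3)\lesssim\eta^3. \tag{15}
$$

**A thresholded cross term.** Let $b=\eta^4$, and apply (13) with

$$
z_{k,i}=\operatorname{sign}(g_{k,i})(|g_{k,i}|-b)_+.
$$

As $\langle z_k,g_k\rangle\ge\|z_k\|^2$, inequality (14) gives

$$
\mathbb E_k\langle z_k,P_{k+1}-P_k\rangle\ge\frac\beta2\|z_k\|^2-\frac\beta2\sum_i\mu_{k,i}^2P_{k,i}^2-O(\beta^2).
$$

Next, $\|z_{k+1}-z_k\|\le2L\alpha\|P_{k+1}\|$. Coordinate $i$ of this difference is nonzero only if $|g_{k+1,i}|\ge b-O(\alpha)$, which is at least $b/2$ for large $K$. Therefore

$$
|\langle z_{k+1}-z_k,P_{k+1}\rangle|\lesssim\alpha\|P_{k+1}\|\Big(\frac1b\sum_i|g_{k+1,i}|P_{k+1,i}^2\Big)^{1/2}.
$$

Shifting the index in the first bound of (15) costs $O(1/K)$. By Cauchy–Schwarz, Jensen's inequality and (15), the average of the right side is

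$$
O\big(\alpha\cdot\eta\cdot(\eta^8/b)^{1/2}\big)=O(\beta\eta^8).
$$

Summing (13) now gives $\operatorname{avg}(\|z_k\|^2)\lesssim\eta^8+\beta+1/(\beta K)\lesssim\eta^8$. Since $\|g_k\|^2\le2\|z_k\|^2+2Db^2$, the theorem follows. ∎
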